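# Offline Cooperative Learning under Monotonic Value Factorization: Minimax Regret Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent methods such as CFCQL combine a monotonic (QMIX) value function with per-agent counterfactual updates, in the hope that performance will not degrade as the team grows. Known finite-sample bounds nevertheless grow with the number of agents $n$. We show that monotonicity removes this dependence. Consider a team that takes one joint action and shares a noisy reward, whose mean is an arbitrary monotonic mixture of unknown local utilities. Given $N$ samples from an unknown product behavior policy, a linear-time algorithm has regret $\tilde O(C/\sqrt N)$ against every decentralized policy of concentrability $C$. The bound contains no factor of $n$, not even a logarithm, and $n$-free bounds also hold under $\chi^2$ coverage. We prove a matching lower bound, so the price of independence from $n$ is a sample size of order $C^2$ in place of the single-agent $C$. For mixing networks of fixed width, we obtain $n$-free guarantees against correlated policies. The bound extends to Markov games whose feedback ranks actions as the comparator's value function does. Without monotonicity $\Omega(n)$ samples are needed, and without aligned feedback a two-step game needs $\Omega(\sqrt n)$.

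## 1 Introduction

Offline multi-agent reinforcement learning (MARL) learns a team policy from a fixed dataset. The number of joint actions is exponential in the number of agents $n$, so a large team never repeats a joint action, and almost everything a new policy does is absent from the data.

Shao et al. [1] approach this problem with Counterfactual Conservative Q-Learning (CFCQL). It represents the team value by a monotonic QMIX network [3] and regularizes one agent at a time, while the teammates follow the data. Its goal is a performance guarantee independent of $n$. Their analysis achieves this for the regularization term. The sampling error, however, is inherited from the tabular analysis of CQL [2], in which the actions are now joint actions. This leaves the main question open:

> Can a dataset whose size does not grow with the team suffice to compete with the best policy that it covers?

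There are good reasons to expect a negative answer. Monotone functions of $n$ variables cannot be learned to constant accuracy from polynomially many samples [14]. A decentralized policy has at least $n$ parameters. When $n\gg N$, it may be impossible to identify the best action of even one agent.

We show that the answer is positive for a team decision with monotonic value. Our algorithm, Counterfactual Pairwise Replication (CFPR), estimates no value function. Each agent compares two logged samples and moves a little probability from its action in the loser to its action in the winner. For one agent, the result may be almost pure noise. For the team, the noise cancels up to third order, and monotonicity makes all the weak signals add up.

Our contributions are as follows.

1. We prove a regret bound independent of $n$ for arbitrary monotonic mixers and unknown product behavior policies. We extend it to correlated comparators for mixers of fixed width, and to a class of Markov games.
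2. We show that the minimax regret over all team sizes is $\tilde\Theta(\min\{1,C/\sqrt N\})$. The joint coverage $C$ cannot be replaced by the per-agent divergence of [1].
3. We prove lower bounds polynomial in $n$ when either monotonicity or the alignment of multi-step feedback is dropped.

## 2 Related Works

**Offline RL.** Pessimism lets a learner compete with any covered policy [2, 4, 5]. In single-agent bandits with concentrability $C\ge2$, the minimax regret is $\tilde\Theta(\sqrt{C/N})$ [4]. General bounds also pay for the metric entropy of a value class [5] or a policy class [6]. This entropy is exponential in $n$ for monotonic values and linear in $n$ for product policies.

**MARL.** Monotonic factorization is due to Rashid et al. [3], and counterfactual credit assignment is used in [11]. Bagnell and Ng [12] show that learning from a global reward can require a number of samples roughly linear in $n$. Their benchmark is the optimal policy, with no bound on its coverage, so there is no conflict with our result. Factored bandits [13] exploit a related structure online, with regret that sums over the factors.

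**Offline MARL.** Cui and Du [7] learn equilibria with a sample size that scales with the sum of the action-set sizes. Zhan et al. [8] need only per-agent coverage, with a bound polynomial in $n$ whose degree grows with the interaction rank. Monotonic values can have full interaction rank. Jin and Montana [9] build on CFCQL and bound the distribution shift by a sum over the deviating agents. Chen and Zhang [10] obtain fast rates for regularized equilibria, with constants that depend on $n$ and on the value class. We know of no earlier $n$-free regret bound for general monotonic mixers.

**Techniques.** Our update is an off-policy form of the winner–loser rule of the compact genetic algorithm [15], and its mean field is the replicator dynamics [16]. Expanding a correlation in powers of a noise parameter is standard in the study of monotone functions [17, 19]. Eldan [18] exploits the vanishing of the second-order term for antipodal functions, as we do. The truncation in Theorem 4.3 follows an idea of [20], and Theorem 4.5(b) uses the familiar $\sqrt n$ threshold for detecting a dense signal [21].

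## 3 Preliminary

### 3.1 MARL Symbols

Agent $i\in\{1,\dots,n\}$ has a finite action set $A^i$ with at least two elements. Joint actions are $\mathbf a\in\mathbf A=\prod_iA^i$. Until Section 4.4, the team makes a single decision.

The dataset contains $N\ge3$ independent samples $(\mathbf a,r)$ with
$$\mathbf a\sim\beta=\textstyle\prod_i\beta^i,\qquad r\in[0,1],\qquad \mathbb E[r\mid\mathbf a]=Q(\mathbf a).$$
As in [1], we assume $\beta^i(a)\ge\epsilon$ for all $i$ and $a$. Thus $\epsilon\le1/2$ and $|A^i|\le1/\epsilon$. The learner knows $\epsilon$, but not $\beta$ or $Q$.

The value of a policy $\pi$ is $J(\pi)=\mathbb E_{\mathbf a\sim\pi}Q(\mathbf a)$. A decentralized policy is a product $\pi=\prod_i\pi^i$. We write $\delta_a$ for the point mass at $a$.

### 3.2 Monotonic Value Functions

The team is *monotonic* if
$$Q(\mathbf a)=\mathrm{Mix}\big(q^1(a^1),\dots,q^n(a^n)\big)$$
for some local utilities $q^i$ and some coordinatewise nondecreasing function $\mathrm{Mix}$. Equivalently, each $A^i$ has a total order $\succ$, called its *ranking*, such that $Q$ is nondecreasing in every coordinate. The rankings are unknown, and the mixer need not be smooth.

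The *counterfactual value* of action $a$ for agent $i$ is
$$h^i(a)=\mathbb E_{\mathbf a^{-i}\sim\beta^{-i}}Q(a,\mathbf a^{-i}).$$
It is nondecreasing in agent $i$'s ranking.

### 3.3 Coverage

For $0<p<\infty$, let
$$C_p(\pi)=\Big(\mathbb E_{\mathbf a\sim\pi}\big[(\pi(\mathbf a)/\beta(\mathbf a))^p\big]\Big)^{1/p},\qquad C_\infty(\pi)=\max_{\mathbf a}\frac{\pi(\mathbf a)}{\beta(\mathbf a)}.$$
These quantities are nondecreasing in $p$, and $\log C_p(\pi)\ge\mathrm{KL}(\pi\|\beta)$. Here $C_\infty$ is the usual concentrability. Also $C_1=1+\chi^2(\pi\|\beta)$, which is $1+D_{CQL}$ in the notation of [1]. The counterfactual divergence $D^{CF}_{CQL}$ of [1] is a weighted average of the per-agent divergences $\chi^2(\pi^i\|\beta^i)$.

## 4 Proposed Method

Section 4.1 describes two obstacles in large teams, and Section 4.2 gives the algorithm. Section 4.3 states its guarantees. Section 4.4 treats Markov games and the necessity of our assumptions. All proofs are in Appendix A.

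### 4.1 Two Obstacles in Large Teams

**Small biases accumulate.** Let each agent play $1$ with probability $1/3$, and let the team win if at most $n/3+2\sqrt n$ agents do so. The behavior policy almost always wins. Behavior cloning with add-one smoothing shifts each agent's mean by only $1/(3N+6)$. Yet for fixed $N$, its expected value tends to zero as $n\to\infty$.

**Undetectable gains also accumulate.** Let $\beta$ be uniform on binary actions, and let the team win if a majority of the agents play their unknown better action. Each counterfactual gap is of order $n^{-1/2}$, far below the noise when $n\gg N$. Still, the policy that plays each better action with probability $\frac12(1+t/\sqrt n)$ has $C_1\le e^{t^2}$ and wins with probability at least $1-e^{-t^2/2}$.

A learner must therefore act on statistically insignificant evidence without introducing any systematic bias.

### 4.2 Counterfactual Pairwise Replication

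Set
$$M=\frac{100\log N}{\epsilon},\qquad T=\lfloor N/3\rfloor,\qquad \kappa=\frac{1}{M^{10}\sqrt T}.$$

**Algorithm 1 (CFPR).**

1. Let $\hat\beta^i$ be agent $i$'s empirical action distribution in the first $T$ samples. Set $\pi^i_0=\hat\beta^i$ and $b^i(a)=\max\{\hat\beta^i(a),\epsilon\}$.
2. For $t=0,\dots,T-1$, take two fresh samples $(\mathbf a,r)$ and $(\mathbf a',r')$. Using one coin shared by all agents, declare $\mathbf a$ the winner with probability $(1+r-r')/2$, and $\mathbf a'$ otherwise. Call the winner $\mathbf u$ and the loser $\mathbf v$. Every agent updates
$$\pi^i_{t+1}=\pi^i_t+\kappa\,\frac{\pi^i_t(u^i)\,\pi^i_t(v^i)}{b^i(u^i)\,b^i(v^i)}\,\big(\delta_{u^i}-\delta_{v^i}\big).\tag{1}$$
3. Output $\hat\pi=\prod_i\pi^i_T$.

Each probability changes by a relative amount of at most $\kappa/\epsilon^2<1$, so the iterates are policies. The updates take $O(nN)$ arithmetic operations. An agent needs only its own actions and one shared bit per pair.

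### 4.3 Performance Guarantees

**Theorem 4.1 (Regret independent of the number of agents).** For every monotonic team, every product policy $\pi$ and every $p\in(0,\infty]$,
$$J(\pi)-\mathbb E\,J(\hat\pi)\le M^{18}\left(\frac{C_p(\pi)}{\sqrt N}\right)^{p/(p+1)},$$
where the exponent is $1$ for $p=\infty$.

The algorithm does not depend on $\pi$ or $p$. For fixed $\epsilon$, its regret is $\tilde O(C_\infty/\sqrt N)$. It is also $\tilde O\big(\sqrt{1+D_{CQL}}\,N^{-1/4}\big)$, which covers comparators that change every agent, such as the majority policy above. For a fixed bound on $D_{CQL}$, a larger $p$ gives the rate $N^{-1/2+o(1)}$, uniformly in $n$ (see the end of Appendix A.1).

For a high-probability version, run CFPR on $k$ disjoint parts of the data and execute one output chosen by a shared uniform index. By Hoeffding's inequality, with probability $1-\delta$ the bound holds for all $\pi$ at once, with $\lfloor N/k\rfloor$ in place of $N$ and an added term $\sqrt{\log(1/\delta)/(2k)}$.

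The factor $C$, in place of the single-agent $\sqrt C$, is unavoidable.

**Theorem 4.2 (Matching lower bound).** For all $N$ and $C\ge2$, there is a team size $n$ with the following property. For every learner, there is a monotonic team with binary actions and uniform $\beta$, whose optimal value is attained by a product policy $\pi$ with $C_\infty(\pi)\le C$, such that
$$J(\pi)-\mathbb E\,J(\hat\pi)\ge\frac1{128}\min\Big\{1,\frac C{\sqrt N}\Big\}.$$
The learner may know $\beta$ and may output a correlated policy.

For fixed $\epsilon$, the minimax regret over all team sizes is therefore $\tilde\Theta(\min\{1,C/\sqrt N\})$. Every product policy in these instances has $D^{CF}_{CQL}\le1$. Taking $C\ge\sqrt N$ shows that no regret bound in terms of $D^{CF}_{CQL}$, $\epsilon$ and $N$ alone can tend to zero.

Practical QMIX networks have a first layer of fixed width. For these, the comparator need not be decentralized.

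**Theorem 4.3 (Mixers of fixed width).** Suppose $Q=\Psi(S_1,\dots,S_k)$, where $\Psi$ is nondecreasing and $S_j(\mathbf a)=\sum_iw_{ji}q^i(a^i)$ with $w_{ji}\ge0$. Then for every distribution $\mu$ on $\mathbf A$,
$$J(\mu)-\mathbb E\,J(\hat\pi)\le k\,C_\infty(\mu)\,N^{-\epsilon^3/(8k)}+M^{18}N^{-1/8}.$$

Suppose, for instance, that the behavior team plays a $\Delta$-optimal joint action with probability $1/L$. Let $\mu$ be $\beta$ conditioned on that event. For fixed $k$ and $\epsilon$, CFPR is then *globally* $2\Delta$-optimal in expectation after $\mathrm{poly}(L/\Delta)$ samples, for every $n$.

### 4.4 Markov Games and Necessity of the Assumptions

Consider a cooperative Markov game with horizon $H$, finitely many observed states, and rewards in $[0,1]$. For each stage $\ell$ and state $s$, we have an independent dataset of $N$ samples as in Section 3.1. Each sample has a joint action from $\beta_\ell(\cdot\mid s)$ and a *feedback* in $[0,1]$, such as the normalized return of a rollout. We run CFPR on each dataset, with the feedback as the reward.

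Let $\pi$ be a Markov product policy and let $K\ge1$. The feedback is *$K$-aligned* with $\pi$ if two conditions hold at every $(\ell,s)$:

- The mean feedback and $g=Q^\pi_\ell(s,\cdot)/H$ are nondecreasing for the same rankings.
- With $h^i$ the counterfactual values of the feedback,
$$\mathbb E_{\beta^{-i}}\big[g(a,\cdot)-g(a',\cdot)\big]\le K\big(h^i(a)-h^i(a')\big)\qquad\text{for all }i\text{ and }a\succ a'.\tag{2}$$

**Theorem 4.4 (Markov games).** Suppose the feedback is $K$-aligned with $\pi$, and $C_p(\pi_\ell(\cdot\mid s))\le C$ for all $(\ell,s)$. Then
$$J(\pi)-\mathbb E\,J(\hat\pi)\le H^2M^{18}\big(KC/\sqrt N\big)^{p/(p+1)}.$$

For an example, let the states be progress levels $1,\dots,S$, with each $V^\pi_\ell$ nondecreasing in the level. Suppose that at each $(\ell,s)$, the mean reward and all probabilities $P(s'\ge j\mid s,\mathbf a)$ are nondecreasing for common unknown rankings. Then $g$ is a constant plus a combination of these functions with coefficients in $[0,1]$. Hence the feedback $(r+s'-1)/S$ is $S$-aligned.

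**Theorem 4.5 (Necessity).** There is an absolute constant $c>0$ such that the following hold for all large $n$, with binary actions and uniform $\beta$.

(a) Let $N\le n$. Every learner has expected regret at least $c$ on some team $Q(\mathbf a)=\Psi(\sum_iq^i(a^i))$ with non-monotone $\Psi$, against a product policy with $C_1\le e^4$.

(b) Let $N\le\sqrt n$. Every learner has expected regret at least $c$ on some Markov game with $H=2$ in which every $Q^\pi_\ell(s,\cdot)$ is monotonic, against a product policy with $C_1\le e^4$ at each state. The learner sees $N$ transitions from each state.

Part (b) marks the boundary of the phenomenon. A large team can learn to act well in a state long before it can learn how valuable that state is.

## 5 Discussion and Conclusion

### 5.1 Limitations

The behavior policy must be a product with a known lower bound $\epsilon$, so correlated replay buffers are not covered. The factor $M^{18}$ is not optimized and is far too large for the bound to be useful at practical sample sizes. We do not claim sharpness in $\epsilon$, or of the exponent for finite $p$. Theorem 4.2 uses a number of agents exponential in $N$, and bounds that depend on $n$ can be better for small teams. Theorem 4.4 needs aligned feedback and data at every state. We report no experiments.

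### 5.2 Conclusion

Monotonic factorization was introduced to make decentralized execution possible. We have shown that it also has a statistical benefit: a team of any size can compete with every covered decentralized policy from the same number of samples. The cost is a quadratic dependence on concentrability, and no algorithm avoids it.

## References

[1] J. Shao, Y. Qu, C. Chen, H. Zhang, X. Ji. Counterfactual conservative Q learning for offline multi-agent reinforcement learning. NeurIPS, 2023. arXiv:2309.12696.

[2] A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. NeurIPS, 2020.

[3] T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.

[4] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

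[5] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

[6] A. Swaminathan, T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. ICML, 2015.

[7] Q. Cui, S. S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159, 2022.

[8] W. Zhan, S. Fujimoto, Z. Zhu, J. D. Lee, D. R. Jiang, Y. Efroni. Exploiting structure in offline multi-agent RL: The benefits of low interaction rank. arXiv:2410.01101, 2024.

[9] Y. Jin, G. Montana. Partial action replacement: Tackling distribution shift in offline MARL. arXiv:2511.07629, 2025.

[10] C. Chen, Y. Zhang. Fast rates in α-potential games via regularized mirror descent. arXiv:2605.00268, 2026.

[11] J. Foerster et al. Counterfactual multi-agent policy gradients. AAAI, 2018.

[12] J. A. Bagnell, A. Y. Ng. On local rewards and scaling distributed reinforcement learning. NIPS, 2005.

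[13] J. Zimmert, Y. Seldin. Factored bandits. arXiv:1807.01488, 2018.

[14] A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. FOCS, 1998.

[15] G. Harik, F. Lobo, D. Goldberg. The compact genetic algorithm. IEEE Trans. Evolutionary Computation, 1999.

[16] T. Börgers, R. Sarin. Learning through reinforcement and replicator dynamics. J. Economic Theory, 1997.

[17] M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.

[18] R. Eldan. Second-order bounds on correlations between increasing families. arXiv:1912.11641, 2019.

[19] A. De, S. Nadimpalli, R. Servedio. Quantitative correlation inequalities via semigroup interpolation. arXiv:2012.12216, 2020.

[20] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[21] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[22] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Functional Analysis, 1976.

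[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Detailed Proof

### A.1 Proof of Theorem 4.1

Fix rankings for which $Q$ is nondecreasing. "Monotone" and "upper set" refer to these rankings. Let $\top_i$ and $\bot_i$ be agent $i$'s highest and lowest actions.

For $g:\mathbf A\to[0,1]$ and a product policy $\sigma$, write $g(\sigma)=\mathbb E_\sigma g$, which is affine in each $\sigma^i$. Define
$$\mathrm{Inf}_i^g(\sigma)=g(\top_i,\sigma^{-i})-g(\bot_i,\sigma^{-i}),\qquad d_i=\mathrm{Inf}^Q_i(\beta)=h^i(\top_i)-h^i(\bot_i).$$
We say that $\sigma^i$ *dominates* $\mu^i$ if it gives at least as much mass to every upper set. If this holds for all $i$, then $g(\sigma)\ge g(\mu)$ for monotone $g$.

We prove a more general statement. Theorem 4.1 is the case $g=Q$, $K=1$.

**Theorem A.1.** Let $g:\mathbf A\to[0,1]$ be monotone and satisfy (2) with $K\ge1$. For every product policy $\pi$ and every $p\in(0,\infty]$,
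$$g(\pi)-\mathbb E\,g(\hat\pi)\le M^{18}\big(KC_p(\pi)/\sqrt N\big)^{p/(p+1)}.$$

The right side is at least $1$ unless $N\ge M^{36}$ and $KC_p(\pi)\le\sqrt N$, so we assume both. Put
$$\eta=\kappa T,\qquad\lambda=\kappa/\epsilon^2,\qquad\xi=M^{-7}.$$
We will use the following bounds without further comment:
$$M\ge200,\quad \frac1\epsilon\le\frac M{100},\quad e^{-M}\le N^{-200},\quad T\ge\frac N4,\quad \lambda\le\frac{10^{-4}}{M^8\sqrt T},\quad \eta\ge\frac{\sqrt N}{2M^{10}}.$$

The proof uses four lemmas. The first compares influences under different policies. The next two describe one update and one agent's path. The fourth shows that the team collects the small improvements of all its agents together.

**Lemma A.2 (Influences).** Let $g:\mathbf A\to[0,1]$ be monotone. Let $\sigma,\nu$ be product policies with densities $w_i=\sigma^i/\nu^i$. For $p>0$, put
$$Z_i=\mathbb E_{\nu^i}w_i^{p+1},\qquad Z=\prod_iZ_i,\qquad \tilde\sigma^i=\nu^iw_i^{p+1}/Z_i.$$

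(i) If $\sigma^i(\top_i),\sigma^i(\bot_i)\ge\alpha$ for all $i$ in a set $I$, then $\sum_{i\in I}\mathrm{Inf}^g_i(\sigma)^2\le2/\alpha$. In particular, $\sum_id_i^2\le2/\epsilon$.

(ii) Let $D(\sigma)=\sum_ic_i\,[g(\top_i,\sigma^{-i})-g(o_i,\sigma^{-i})]$, with $c_i\ge0$ and $o_i\in A^i$. For every $L>0$,
$$D(\sigma)\le L\,D(\nu)+L^{-p}Z\,D(\tilde\sigma).$$

(iii) If $|w_i-1|\le x$ and $(p+1)x\le1/4$, then $Z_i\le e^{(p+1)^2x^2/2}$ and $\tilde\sigma^i\ge\nu^i/2$.

*Proof.* (i) Under $\sigma$, the variables
$$Y_i=\frac{\mathbf 1\{a^i=\top_i\}}{\sigma^i(\top_i)}-\frac{\mathbf 1\{a^i=\bot_i\}}{\sigma^i(\bot_i)},\qquad i\in I,$$
are independent and centered, with variance at most $2/\alpha$. Also $\mathbb E[gY_i]=\mathrm{Inf}_i^g(\sigma)$. If $V$ is the sum in question, Cauchy–Schwarz gives
$$V=\mathbb E\Big[g\sum_{i\in I}\mathrm{Inf}_i^g(\sigma)Y_i\Big]\le\sqrt{2V/\alpha}.$$

(ii) Let $w_{-i}=\prod_{j\ne i}w_j$. Then $w_{-i}\le L+L^{-p}w_{-i}^{p+1}$. Multiply by the nonnegative function $c_i[g(\top_i,\cdot)-g(o_i,\cdot)]$, integrate against $\nu^{-i}$, and sum over $i$. The second term carries the factor $\prod_{j\ne i}Z_j$. This is at most $Z$, because $Z_i\ge1$ by Jensen's inequality.

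(iii) The first claim follows from $w^{p+1}\le e^{(p+1)(w-1)}$ and Hoeffding's lemma. For the second, $w_i^{p+1}\ge1-(p+1)x\ge3/4$ and $Z_i\le e^{1/32}$. ∎

Let $\mathcal F_t$ be the history before update $t$, including $\hat\beta$. The winner and loser are independent of $\mathcal F_t$, with law
$$\Pr(\mathbf u,\mathbf v)=\beta(\mathbf u)\beta(\mathbf v)\big(1+Q(\mathbf u)-Q(\mathbf v)\big).\tag{A.1}$$
So $(u^i,v^i)=(a,c)$ with probability $\beta^i(a)\beta^i(c)(1+h^i(a)-h^i(c))$. Put $\omega^i=\beta^i/b^i$. The drift $m^i_t=\mathbb E[\pi^i_{t+1}-\pi^i_t\mid\mathcal F_t]$ is then
$$m_t^i=2\kappa\sum_{a\succ c}\omega^i(a)\omega^i(c)\,\pi^i_t(a)\pi^i_t(c)\,\big(h^i(a)-h^i(c)\big)(\delta_a-\delta_c).\tag{A.2}$$
Every term moves mass upward, however inaccurate $\hat\beta$ is.

**Lemma A.3 (One update).** For every $\mathcal F_t$-measurable $g:\mathbf A\to[0,1]$,
$$\Big|\,\mathbb E[g(\pi_{t+1})\mid\mathcal F_t]-g(\pi_t)-\sum_i\sum_am^i_t(a)\,g(a,\pi_t^{-i})\Big|\le\lambda^3.$$

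*Proof.* Draw a pair of joint actions from $\beta\otimes\beta$, and an independent uniform $x\in\{\pm1\}^n$. Swap the two $i$-th coordinates whenever $x_i=-1$, and call the result $(\mathbf u,\mathbf v)$. Since $\beta$ is a product, its law is still $\beta\otimes\beta$. We recover (A.1) by weighting with $1+\psi(x)$, where $\psi(x)=Q(\mathbf u)-Q(\mathbf v)$.

Fix the pair before swapping. Then $\psi$ is odd and $|\psi|\le1$. The coefficient in (1) is symmetric in $u^i$ and $v^i$. Hence agent $i$'s increment is $x_i\Delta^i$, for a fixed zero-sum vector $\Delta^i$ with $|\Delta^i|\le\lambda\pi^i_t$. It follows that
$$\phi(x)=g\big((\pi^i_t+x_i\Delta^i/\lambda)_i\big)$$
is a multilinear polynomial with values in $[0,1]$ on $\{\pm1\}^n$, and that $g(\pi_{t+1})=\phi(\lambda x)$. In Fourier coefficients,
$$\mathbb E_x\big[(1+\psi(x))\phi(\lambda x)\big]=\hat\phi(\emptyset)+\sum_{|S|\text{ odd}}\lambda^{|S|}\hat\phi(S)\hat\psi(S).$$

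Here $\hat\phi(\emptyset)=g(\pi_t)$. Moreover $\lambda\hat\phi(\{i\})x_i=\sum_a(\pi^i_{t+1}-\pi^i_t)(a)\,g(a,\pi_t^{-i})$. So the terms with $|S|=1$, averaged over the pair, give the drift sum in the statement. The remaining terms total at most $\lambda^3\|\phi\|_2\|\psi\|_2\le\lambda^3$ in absolute value. ∎

Call agent $i$ *calibrated* if $\|\hat\beta^i-\beta^i\|_\infty\le\sqrt{M/T}$. By Hoeffding's inequality, this fails with probability at most $2e^{-2M}/\epsilon\le e^{-M}$. For a calibrated agent,
$$|\omega^i-1|\le\iota,\qquad|\hat\beta^i/\beta^i-1|\le\iota,\qquad\text{where }\iota=\epsilon^{-1}\sqrt{M/T}\le M^{-16}.$$
In particular $\hat\beta^i\ge\epsilon/2$.

Let $\rho^i_t$ be the distribution proportional to $\beta^ie^{2\kappa th^i}$. We say that agent $i$ *tracks* if $e^{-\xi}\rho^i_t\le\pi^i_t\le e^{\xi}\rho^i_t$ for all $t\le T$.

**Lemma A.4 (One agent).** Condition on $\hat\beta$. A calibrated agent tracks with probability at least $1-e^{-M}$. It also satisfies $\mathbb E[\pi^i_t(\top_i)^{-2}]\le9/\epsilon^2$ for all $t\le T$.

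*Proof.* Drop the index $i$. Let $z_t(a)=\pi_{t+1}(a)/\pi_t(a)-1$, so that $|z_t(a)|\le\lambda$. By (A.2),
$$\big|\,\mathbb E[z_t(a)\mid\mathcal F_t]-2\kappa\big(h(a)-\mathbb E_{\pi_t}h\big)\big|\le6\kappa\iota.$$
By the maximal Azuma–Hoeffding inequality, with probability at least $1-2e^{-2M}/\epsilon$, all partial sums of $z_t(a)-\mathbb E[z_t(a)\mid\mathcal F_t]$ are at most $2\lambda\sqrt{TM}$ in absolute value, for every $a$.

On this event, $|\log(1+z)-z|\le\lambda^2$ gives
$$\log\pi_t(a)=\log\beta(a)+2\kappa t\,h(a)-c_t+\mathrm{err}_t(a).$$
Here $c_t$ does not depend on $a$, and
$$|\mathrm{err}_t(a)|\le2\iota+6\eta\iota+T\lambda^2+2\lambda\sqrt{TM}\le\xi/2.$$
Normalizing at most doubles the error, so the agent tracks.

For the second claim, (A.2) gives $\mathbb E[z_t(\top)\mid\mathcal F_t]\ge0$. Also $(1+z)^{-2}\le1-2z+4z^2$ for $|z|\le1/10$. Hence $\mathbb E[\pi_t(\top)^{-2}]\le4\epsilon^{-2}e^{4T\lambda^2}\le9/\epsilon^2$. ∎

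A union bound over all agents is not available, since arbitrarily many of them may fail to track. The next lemma avoids it.

**Lemma A.5 (Many small improvements).** Let $g:\mathbf A\to[0,1]$ be monotone. Let $\mu$ be a product policy with
$$\mathrm{TV}(\mu^i,\beta^i)\le M^{-3}\min\{1,\eta d_i\}\qquad\text{for all }i.$$
Then $\mathbb E\,g(\hat\pi)\ge g(\mu)-N^{-1/2}$.

*Proof.* We give each agent an artificial improvement at the start and withdraw it gradually. We then show that the drift pays for each withdrawal.

**The potential.** Put
$$\gamma_i=\frac{\kappa\epsilon^2d_i}{10},\qquad T_i=\min\Big\{T,\Big\lfloor\frac1{4\kappa d_i}\Big\rfloor\Big\},$$
with $T_i=T$ if $d_i=0$. By Lemma A.2(i), $\|\gamma\|_2\le\kappa\epsilon/10$.

Condition on $\hat\beta$. Call agent $i$ *active* at time $t$ if it is calibrated and $t<T_i$. Let $R_t$ be the random map that independently replaces each active agent's action by $\top_i$ with probability $\gamma_i$. Define
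$$g_T=g,\qquad g_t(\mathbf a)=\mathbb E\,g_{t+1}(R_t\mathbf a).$$
Each $g_t$ is monotone with values in $[0,1]$. Our potential is $g_t(\pi_t)$.

Fix $t$. Let $G$ be the set of active agents with $\min_a\pi^i_t(a)\ge\epsilon/2$, and let $B$ be the set of other active agents. An active agent has $\rho^i_t\ge\epsilon e^{-1/2}$, so it belongs to $G$ if it tracks. Thus $\Pr(i\in B)\le e^{-M}$. Write
$$D(\sigma)=\sum_{i\in G}\gamma_i\,\mathrm{Inf}_i^{g_{t+1}}(\sigma).$$

**The gain.** Apply Lemma A.3 to $g_{t+1}$. By monotonicity, every term of (A.2) contributes a nonnegative amount. Keep only the pairs $(\top_i,\bot_i)$ with $i\in G$. Since $2\kappa(1-\iota)^2(\epsilon/2)^2d_i\ge3\gamma_i$, we get
$$\mathbb E[g_{t+1}(\pi_{t+1})\mid\mathcal F_t]\ge g_{t+1}(\pi_t)+3D(\pi_t)-\lambda^3.\tag{A.3}$$

**The cost for $G$.** For $z\in[0,1]$, let $\sigma_z^i=\pi^i_t+z\gamma_i(\delta_{\top_i}-\pi^i_t)$ for $i\in G$, and $\sigma^i_z=\pi^i_t$ otherwise. Then $\frac{d}{dz}g_{t+1}(\sigma_z)\le D(\sigma_z)$.

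Apply Lemma A.2 with $\nu=\pi_t$, $p=M$ and $L=3$. We have $|w_i-1|\le2\gamma_i/\epsilon$, so part (iii) gives $Z\le2$ and $\tilde\sigma^i\ge\epsilon/4$ for $i\in G$. Part (i) gives $D(\tilde\sigma)\le\|\gamma\|_2\sqrt{8/\epsilon}\le1/2$. Integrating part (ii) over $z$ now yields
$$g_{t+1}(\sigma_1)\le g_{t+1}(\pi_t)+3D(\pi_t)+3^{-M}.\tag{A.4}$$

**The cost for $B$.** The value $g_t(\pi_t)$ equals $g_{t+1}$ evaluated at the policy obtained from $\sigma_1$ by also making the replacements for $i\in B$. By Pinsker's inequality, and $\mathrm{KL}\le\chi^2$ for each agent,
$$g_t(\pi_t)-g_{t+1}(\sigma_1)\le\Big(\sum_{i\in B}\frac{\gamma_i^2}{\pi^i_t(\top_i)}\Big)^{1/2}.\tag{A.5}$$
For an active agent, Cauchy–Schwarz and Lemma A.4 give $\mathbb E[\mathbf 1\{i\in B\}/\pi^i_t(\top_i)]\le3e^{-M/2}/\epsilon$. So the right side of (A.5) has expectation at most $e^{-M/4}$.

Combine (A.3)–(A.5), sum over $t$, and average over $\hat\beta$:
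$$\mathbb E\,g(\hat\pi)\ge\mathbb E\,g_0(\hat\beta)-T\big(\lambda^3+3^{-M}+e^{-M/4}\big)\ge\mathbb E\,g_0(\hat\beta)-N^{-1/2}.$$

**The initial value.** Let $\theta_i=1-(1-\gamma_i)^{T_i}$. Then $g_0(\hat\beta)=g(\zeta)$, where
$$\zeta^i=\hat\beta^i+\mathbf 1\{i\text{ calibrated}\}\,\theta_i(\delta_{\top_i}-\hat\beta^i).$$
The $\zeta^i$ are independent because $\beta$ is a product. Therefore $\mathbb E\,g(\zeta)=g(\prod_i\mathbb E\zeta^i)$.

We have $\kappa d_iT_i\ge\min\{\eta d_i,1/8\}$ and $\gamma_iT_i\le1$. Hence $\theta_i\ge\gamma_iT_i/2\ge\epsilon^2\min\{1,\eta d_i\}/160$.

A nonempty proper upper set $U$ contains $\top_i$ and omits $\bot_i$. The agent is calibrated with probability at least $1/2$, and then $1-\hat\beta^i(U)\ge\epsilon/2$. Since $\mathbb E\hat\beta^i=\beta^i$,
$$\mathbb E\zeta^i(U)\ge\beta^i(U)+\frac{\theta_i\epsilon}4\ge\beta^i(U)+M^{-3}\min\{1,\eta d_i\}\ge\mu^i(U).$$
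So $\mathbb E\zeta^i$ dominates $\mu^i$ for every $i$, which proves the lemma. ∎

*Proof of Theorem A.1.* First suppose $p\le M$. Write $C=C_p(\pi)$ and $s_i=\mathrm{TV}(\pi^i,\beta^i)$. By Pinsker's inequality,
$$\sum_is_i^2\le\tfrac12\mathrm{KL}(\pi\|\beta)\le\tfrac12\log C\le\frac{\epsilon M}{400}.\tag{A.6}$$
Divide the agents into three groups:

- *Far* agents have $s_i>M^{-3}$. Their number $F$ satisfies $F\le M^6\sum_is_i^2\le\epsilon M^7/400$.
- *Kept* agents have $s_i\le M^{-3}\min\{1,\eta d_i\}$.
- *Dropped* agents are the rest. They satisfy $s_i\le M^{-3}$ and $d_i<M^3s_i/\eta$.

**Step 1: a policy $\mu$ that the algorithm matches.** For a far agent, define the upper set
$$U_i=\{a:h^i(\top_i)-h^i(a)\le M/\eta\}.$$
Let $o_i$ be its lowest action, and put
$$\nu^i=(1-2\xi)\,\beta^i(\cdot\mid U_i)+2\xi\,\delta_{o_i}.$$

Suppose this agent tracks. We have $\rho^i_T(U_i^c)\le e^{-2M}/\epsilon$, so $\hat\pi^i(U_i^c)\le e^{-M}$. The ratio $\rho^i_T/\beta^i$ is nondecreasing. Hence every upper set $V$ that omits $o_i$ satisfies
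$$\hat\pi^i(V)\ge e^{-\xi}\rho^i_T(U_i)\,\beta^i(V\mid U_i)\ge\nu^i(V).$$
Thus $\hat\pi^i$ dominates $\nu^i$ once its mass outside $U_i$ is moved to $o_i$.

Let $g'$ be $g$ averaged over the far agents' actions under the $\nu^i$. This function is deterministic and monotone. All far agents are calibrated and track with probability at least $1-2Fe^{-M}$. Therefore
$$\mathbb E\,g(\hat\pi)\ge\mathbb E\,g'(\hat\pi)-3Fe^{-M}.$$

Define
$$\mu^i=\begin{cases}\pi^i&\text{if }i\text{ is kept},\\ \beta^i&\text{if }i\text{ is dropped},\\ \pi^i\mathbf 1_{U_i^c}+\pi^i(U_i)\,\nu^i&\text{if }i\text{ is far}.\end{cases}$$
Apply Lemma A.5 to $g'$. Use the target $\mu^i$ for kept and dropped agents, and $\beta^i$ for the far agents, on which $g'$ does not depend. Since $\nu^i$ dominates $\mu^i$ for far agents, we obtain
$$\mathbb E\,g(\hat\pi)\ge g(\mu)-2N^{-1/2}.\tag{A.7}$$

**Step 2: $\mu$ is almost as good as $\pi$.** Let $\sigma^i_z=(1-z)\mu^i+z\pi^i$. For a far agent, $\pi^i-\mu^i$ is supported on $U_i$. Hence $\frac d{dz}g(\sigma_z)\le D(\sigma_z)$, where now
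$$D(\sigma)=\sum_{i\text{ dropped}}s_i\,\mathrm{Inf}^g_i(\sigma)+\sum_{i\text{ far}}\big[g(\top_i,\sigma^{-i})-g(o_i,\sigma^{-i})\big].$$
We apply Lemma A.2(ii) to $\sigma_z$ with base policy $\beta$, and bound its three ingredients.

First, by (2) and (A.6),
$$D(\beta)\le K\Big(\sum_{i\text{ dropped}}s_id_i+\frac{FM}\eta\Big)\le\frac{K(M^3+M^7)}{\eta}\sum_is_i^2\le\frac{KM^{18}}{200\sqrt N}.$$

Second, dropped agents have $|w_i-1|\le M^{-3}/\epsilon$, so Lemma A.2(iii) gives $\tilde\sigma^i\ge\epsilon/2$ for them. By Lemma A.2(i),
$$D(\tilde\sigma)\le\|s\|_2\sqrt{4/\epsilon}+F\le M^{18}/200.$$

Third, $Z_i$ is a convex function of $\sigma^i$, so $Z_i(\sigma^i_z)\le\max\{Z_i(\mu^i),Z_i(\pi^i)\}$. For kept and dropped agents, this maximum is $Z_i(\pi^i)$. For a far agent, $\mu^i\le(1+2\xi/\epsilon)\bar\pi^i$, where
$$\bar\pi^i=\pi^i\mathbf 1_{U_i^c}+\pi^i(U_i)\,\beta^i(\cdot\mid U_i).$$
Jensen's inequality gives $Z_i(\bar\pi^i)\le Z_i(\pi^i)$. Since $\prod_iZ_i(\pi^i)=C^p$,
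$$Z\le(1+2\xi/\epsilon)^{(p+1)F}C^p\le2^{p+1}C^p.$$

Integrating over $z$, we find that for every $L>0$,
$$g(\pi)-g(\mu)\le\frac{M^{18}}{200}\Big(\frac{LK}{\sqrt N}+2^{p+1}\frac{C^p}{L^p}\Big).$$
Put $x_p=KC_p(\pi)/\sqrt N\in[N^{-1/2},1]$ and choose $L=2Cx_p^{-1/(p+1)}$. The bracket equals $4x_p^{p/(p+1)}$. Together with (A.7), this gives
$$g(\pi)-\mathbb E\,g(\hat\pi)\le\tfrac12M^{18}x_p^{p/(p+1)}\qquad(p\le M).$$

For $p>M$, use this inequality with $M$ in place of $p$, and note that
$$x_M^{M/(M+1)}\le N^{1/(2M+2)}x_M\le2x_p^{p/(p+1)}.\qquad∎$$

**The rate under bounded $D_{CQL}$.** Let $\chi_i^2=\chi^2(\pi^i\|\beta^i)$. Under $\pi^i$, the variable $\pi^i/\beta^i-1$ has mean $\chi_i^2$ and absolute value at most $\chi_i/\sqrt\epsilon$. Hoeffding's lemma gives $\log C_p\le(1+\frac p{2\epsilon})\sum_i\chi_i^2$.

Since $1+\chi_i^2\le1/\epsilon$, we have $\chi_i^2\le\epsilon^{-1}\log(1+\chi_i^2)$. Hence $\log C_p\le p\,\epsilon^{-2}\log C_1$ for $p\ge1$. For fixed $C_1$ and $\epsilon$, the choice $p=\sqrt{\log N}$ gives regret $N^{-1/2}e^{O(\sqrt{\log N})}$.

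### A.2 Proof of Theorem 4.2

Let
$$k=\lfloor\log_2C\rfloor,\qquad m=64k^22^N,\qquad \Delta=\tfrac1{16}\min\{1,2^k/\sqrt N\}.$$
The team consists of agent $1$ and $k-1$ groups of $m$ agents, with actions $\pm1$. Choose a sign $z$, and one hidden agent in each group, independently and uniformly. Rewards are Bernoulli with mean
$$Q(\mathbf a)=\tfrac12+\Delta\,\mathbf 1\{a^1=z\text{ and all hidden agents play }+1\}.$$
This team is monotonic. The policy that fixes the $k$ relevant actions correctly and otherwise follows $\beta$ is optimal, and has $C_\infty=2^k\le C$. The learner's regret is at least $\Delta$ times its probability of playing $a^1\ne z$.

Let $P_z$ be the law of the data given $z$. View each agent's actions as a column in $\{\pm1\}^N$. Let $P'_z$ be the law obtained by replacing all group columns by fresh uniform ones.

Condition on agent 1's column, the rewards, and the contents of the hidden columns, but not their positions. The groups are then independent. Each consists of uniform columns, with one prescribed column placed at a uniform position. Its likelihood ratio against the uniform law is $2^N/m$ times the number of copies of that column. This ratio has variance at most $2^N/m$, so
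$$\mathrm{TV}(P_z,P_z')\le\tfrac k2\sqrt{2^N/m}=\tfrac1{16}.$$

Under $P'_z$, the reward given the joint action is Bernoulli with mean $\frac12+\delta\mathbf 1\{a^1=z\}$, where $\delta=2^{1-k}\Delta\le1/(8\sqrt N)$. Thus $\mathrm{KL}(P'_+\|P'_-)\le6N\delta^2$, and $\mathrm{TV}(P'_+,P'_-)\le1/4$.

It follows that $\mathrm{TV}(P_+,P_-)\le3/8$. So the learner plays $a^1\ne z$ with average probability at least $1/4$. Some instance therefore has regret at least $\Delta/4$, and $2^k\ge C/2$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

Rank each agent's actions by $q^i$, and put $m=\epsilon\log N/(4k)$. For each $j$, let $c_{ji}=w_{ji}(q^i(\top_i)-q^i(\bot_i))$, and define $s_{ji}$ as follows.

- If at most $m$ of the $c_{ji}$ are positive, put $s_{ji}=\mathbf 1\{c_{ji}>0\}$.
- Otherwise put $s_{ji}=\min\{1,c_{ji}/\theta_j\}$, with $\theta_j>0$ chosen so that $\sum_is_{ji}^2=m$.

Let $s_i=\max_js_{ji}$ and $\pi^i=(1-s_i)\beta^i+s_i\delta_{\top_i}$. Then
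$$C_1(\pi)\le\exp\Big(\sum_is_i^2/\epsilon\Big)\le e^{km/\epsilon}=N^{1/4}.$$

Draw $X\sim\pi$ and $Y\sim\beta$ independently. We claim that $\Pr(S_j(X)<S_j(Y))\le e^{-\epsilon^2m/2}$. By domination, we may lower each $s_i$ to $s_{ji}$. In the first case above, the probability is then zero.

In the second case, consider the independent variables
$$\min\big\{\theta_j,\ w_{ji}(q^i(X^i)-q^i(Y^i))\big\}.$$
The $i$-th lies in $[-s_{ji}\theta_j,s_{ji}\theta_j]$; when $s_{ji}=1$, this holds because $X^i=\top_i$. Its mean is at least $\epsilon s_{ji}^2\theta_j$, because $\beta^i(\bot_i)\ge\epsilon$. The sum of these variables is at most $S_j(X)-S_j(Y)$, so Hoeffding's inequality proves the claim.

Drawing $Y$ from $\mu$ instead multiplies probabilities by at most $C_\infty(\mu)$. If $S_j(X)\ge S_j(Y)$ for all $j$, then $Q(X)\ge Q(Y)$. Therefore
$$J(\mu)-J(\pi)\le k\,C_\infty(\mu)\,e^{-\epsilon^2m/2}=k\,C_\infty(\mu)\,N^{-\epsilon^3/(8k)}.$$
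Now apply Theorem 4.1 to $\pi$ with $p=1$. ∎

### A.4 Proof of Theorem 4.4

Let $d^{\hat\pi}_\ell$ be the state distribution of $\hat\pi$ at stage $\ell$. Telescoping $V^\pi$ along a trajectory of $\hat\pi$ gives
$$J(\pi)-J(\hat\pi)=\sum_{\ell=1}^H\sum_sd^{\hat\pi}_\ell(s)\Big[Q^\pi_\ell\big(s,\pi_\ell(\cdot\mid s)\big)-Q^\pi_\ell\big(s,\hat\pi_\ell(\cdot\mid s)\big)\Big].$$
The distribution $d_\ell^{\hat\pi}$ depends only on the data and coins of earlier stages, so it is independent of $\hat\pi_\ell$. Take expectations and apply Theorem A.1 to each bracket, with $g=Q^\pi_\ell(s,\cdot)/H$. ∎

### A.5 Proof of Theorem 4.5

Let the actions be $\pm1$. Draw $z\sim\mathcal N(0,I_n)$ and put $y_z(\mathbf a)=\langle z,\mathbf a\rangle/\sqrt n$. Let $\pi_z$ be the product policy in which $a^i$ has mean $2\,\mathrm{sign}(z_i)/\sqrt n$. Then
$$C_1(\pi_z)=(1+4/n)^n\le e^4.$$
By the central limit theorem, with $z$ random and $\mathbf a\sim\pi_z$, the variable $y_z(\mathbf a)$ converges in law to $\mathcal N(m,1)$, where $m=2\,\mathbb E|z_1|=1.595\ldots$. Let $X$ be the $N\times n$ matrix of logged actions.

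**(a)** We use two standard facts.

- There is an absolute constant $c_0$ such that, for $N\le n$, the operator norm satisfies $\|X\|^2\le c_0n$ with probability $1-o(1)$ [23, Theorem 4.4.5].
- If a density $e^{-V}$ satisfies $\nabla^2V\succeq\alpha I$, then its covariance is at most $\alpha^{-1}I$ [22].

Let $\Delta=\min\{1/20,1/(12c_0)\}$, and let rewards be Bernoulli with mean $Q_z=\frac12-\Delta\cos y_z$. Under $\pi_z$, the average of $\cos y_z$ tends to $e^{-1/2}\cos m<0$. So the comparator's average value is at least $1/2$ for large $n$.

The posterior density of $z$ is proportional to
$$\exp\Big(-\tfrac12\|z\|^2+\sum_{t=1}^N\log\big(\tfrac12\pm\Delta\cos y_z(\mathbf a_t)\big)\Big),$$
with signs determined by the rewards. It is even in $z$. Each logarithm has second derivative in $y$ at most $3\Delta$ in absolute value. When $\|X\|^2\le c_0n$, the negative log-density therefore has Hessian at least $(1-3\Delta c_0)I\succeq\frac34I$.

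On this event, every joint action $\mathbf a$ satisfies $\mathbb E[y_z(\mathbf a)^2\mid\text{data}]\le4/3$. Since $\cos y\ge1-y^2/2$, its posterior mean reward is at most $\frac12-\frac\Delta3$. The average regret is thus at least $\Delta/4$ for large $n$, and some $z$ attains this.

**(b)** At the first stage there is no reward, and agent 1's action selects one of two states. The first state pays $2/3$. The second pays a Bernoulli reward, with mean $1/2$ under the *null* and mean $\Phi(y_z(\mathbf a))$ under the *alternative*. Here $\Phi$ is the standard normal distribution function. All action-value functions of all Markov policies are monotonic, and only the second state's data are informative.

Given $X$, these rewards are the indicators that the coordinates of a centered Gaussian vector are positive. Its covariance is $2I$ under the null. Under the alternative averaged over $z$, it is $I+XX^\top/n$.

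Put $E=(XX^\top/n-I)/2$, so that $E\succeq-I/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the KL divergence between the two data laws is at most
$$\tfrac12\,\mathbb E\|E\|_F^2=\frac{N(N-1)}{8n}\le\frac18.$$
Their total variation distance is therefore at most $1/4$.

Let $q$ be the learner's probability of selecting the second state under the null.

- If $q\ge1/5$, its regret under the null is $q/6\ge1/30$. The comparator selects the first state and otherwise follows $\beta$.
- If $q<1/5$, its average value under the alternative is at most $\frac23+\frac13(\frac15+\frac14)<0.82$. The comparator that selects the second state and then plays $\pi_z$ has average value tending to $\Phi(m/\sqrt2)>0.86$.

Both comparators change only agent 1 at the first stage, so they have $C_1\le e^4$ at every state. In either case, some instance has regret at least $1/30$. ∎
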